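# The minimax regret of multiclass bandit classification under linear label noise

Claude

*Autonomous unpublished manuscript*

**Abstract** We study online classification with $K$ classes and right-or-wrong feedback in the model of Crammer and Gentile, where an adaptive adversary selects instances in $\mathbb R^d$ and the class probabilities are linear in the instance. Their regret bound after $T$ rounds is $\widetilde O(dK\sqrt T)$. We prove that, once $T$ exceeds a polynomial in $d$ and $K$, the minimax regret is
$$\widetilde\Theta\Big(\min\big\{\sqrt{dK},\ d^{3/4}K^{1/4},\ d^{3/2}\big\}\sqrt T\Big).$$
In particular, it stops growing with the number of classes at $K=d^3$. For $K\le d$ we determine it up to a constant factor, as $\Theta(\sqrt{dKT\log T})$. The first and third rates are attained in time $O(Kd^2)$ per round.

**Keywords** Online learning · Bandit feedback · Minimax regret

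## 1 Introduction

A help desk must forward each incoming request to one of many specialists. The specialist either handles the request or sends it back, without saying who should have received it. The desk thus learns whether its choice was right, and after a wrong choice it learns little else.

This is multiclass classification with bandit feedback (Kakade et al. 2008). Since one class is tested per round, it is natural to expect the regret to grow with the number $K$ of classes. On the other hand, the class probabilities sum to one, so many classes can compete for an instance only if each of them is unlikely. We determine the net effect of these two forces when the probabilities are linear in the instance.

**Related work** Crammer and Gentile (2013) introduced this model and analyzed an upper-confidence algorithm, Confidit. The model is also a linear contextual bandit problem with $K$ actions and about $dK$ parameters, so results on that problem give further bounds. The table lists the coefficient of $\sqrt T$, for bounded class vectors and without logarithmic factors.

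| Method | Adversary | Coefficient of $\sqrt T$ |
|---|---|---|
| Confidit (Crammer and Gentile 2013, Theorem 1) | adaptive | $dK$ |
| OFUL, one ellipsoid per class (Abbasi-Yadkori et al. 2011) | adaptive | $d\sqrt K$ |
| SquareCB (Foster and Rakhlin 2020) | adaptive | $\sqrt d\,K$ |
| Repair-IX (Jin 2026; stated for Gaussian noise) | adaptive | $\sqrt d\,K^{3/4}$ |
| SupLinUCB and variants (Chu et al. 2011; Li et al. 2019) | oblivious | $\sqrt{dK}$ |
| This paper, upper and lower bound | adaptive | $\min\{\sqrt{dK},\,d^{3/4}K^{1/4},\,d^{3/2}\}$ |

The closest work is that of Jin (2026), who shows that for general linear contextual bandits an adaptive adversary costs a factor $K^{1/4}$ more than an oblivious one. We use two of his ideas: experts that repair a regression estimate, and instances that are correlated with the learner's estimation error. His lower bound does not apply to rewards that form a probability vector.

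Erez et al. (2024) exploit the fact that exactly one label is correct. For a finite hypothesis class $\mathcal H$ they obtain the minimax rate $\widetilde\Theta(\min\{|\mathcal H|+\sqrt T,\sqrt{KT\log|\mathcal H|}\})$, so $K$ leaves the leading term only at a price linear in $|\mathcal H|$. Erez et al. (2026) remove $K$ from the leading term of the sample complexity on i.i.d. data, where exploration is not charged.

**Our results** We give an algorithm that attains the last row of the table with high probability, up to an additive term $\widetilde O(Kd^2)$, and we prove a matching lower bound. The leading term improves polynomially on every adaptive bound in the table. For $K\gg d$ it also improves on the oblivious bound. In the range $d<K<d^3$ our optimal rule is not computationally efficient. The two efficient rules give the coefficient $\min\{\sqrt{dK},d^{3/2}\}$, which is already smaller than all the earlier adaptive ones.

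## 2 The learning model

Vectors $u_1,\dots,u_K\in\mathbb R^d$ and a scalar $\alpha\in(-1,1]$ are fixed in advance. On round $t$ the adversary presents a unit vector $x_t$ and the learner predicts $\hat y_t$, possibly at random. Independently of this prediction, the label $y_t$ equals $i$ with probability
$$p_{i,t}=\frac{\alpha+u_i^\top x_t}{1+\alpha}.$$
The adversary must choose $x_t$ so that these numbers form a probability vector. The learner sees only $Y_t=\mathbb 1\{y_t=\hat y_t\}$.

An *adaptive* adversary may use the $u_i$, private randomness, and all past instances, labels and predictions. An *oblivious* one fixes the instances in advance. We write $E_t$ for expectation given the past and $x_t$. With $b_t=\arg\max_i p_{i,t}$ the Bayes prediction, the regret is
$$R_T=\sum_{t=1}^T E_t\big[p_{b_t,t}-p_{\hat y_t,t}\big].$$
Ties are always broken by smallest index.

To absorb $\alpha$, put
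$$D=d+1,\qquad z_t=\frac{(1,x_t)}{\sqrt2},\qquad \theta_i=\frac{\sqrt2\,(\alpha,u_i)}{1+\alpha}.$$
Then $\|z_t\|=1$ and $p_{i,t}=\theta_i^\top z_t$. The learner knows a bound $B\ge\max\{1,\max_i\|\theta_i\|\}$. Throughout, $K,T\ge2$, $\delta\in(0,1/2]$, and
$$L=\ln(BKT/\delta).$$
All hidden constants are universal. We drop the index $t$ when the round is clear.

## 3 The new algorithm

The algorithm is shown in Fig. 1. Like Confidit, it keeps a vector and a matrix for each class. It also computes a number $v$ that bounds every class probability from above, and hence bounds the variance of the feedback. The example then enters the regression with weight $1/v$, as in variance-weighted ridge regression (Kirschner and Krause 2018; Zhou et al. 2021).

> **Initialization:** $\beta^2=20DL$; $A_i=B^{-2}I$ and $w_i=0\in\mathbb R^D$ for all $i$.
>
> **For** $t=1,\dots,T$:
>
> 1. Get $z=z_t$. For each $i$ set $\hat p_i=w_i^\top z$, $\ s_i=z^\top A_i^{-1}z$, $\ \epsilon_i=\beta\sqrt{s_i}$.
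> 2. Set $v=\max\{1/K,\ \max_i(\hat p_i+2\epsilon_i)\}$, $\ h_i=s_i/v$, $\ S=\{i:\hat p_i\ge v/2\}$.
> 3. If $\max_i\epsilon_i\le v/8$ and $S\neq\emptyset$, the round is *fine*: predict by the chosen rule of Sect. 3.1. Otherwise it is *coarse*: predict $\hat y_t=\arg\max_i\epsilon_i$.
> 4. Get $Y_t$. For $i=\hat y_t$ set $A_i'=A_i+zz^\top/v$, then $w_i\leftarrow (A_i')^{-1}(A_iw_i+Y_tz/v)$ and $A_i\leftarrow A_i'$.

**Fig. 1** The variance-weighted multiclass bandit algorithm

### 3.1 Predicting on fine rounds

One of the following three rules is selected before the first round.

**Rule 1 (few classes).** Let $\mu=\sqrt{T/(KDL)}$ and $a=\arg\max_{i\in S}\hat p_i$. Predict $i\in S\setminus\{a\}$ with probability
$$q_i=\frac1{|S|+(\mu/v)(\hat p_a-\hat p_i)},$$
and predict $a$ with the remaining probability. This is inverse gap weighting (Abe and Long 1999; Foster and Rakhlin 2020) restricted to $S$. A related rescaling of the gaps appears in Foster and Krishnamurthy (2021).

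**Rule 2 (intermediate range).** Let
$$N=\big\lceil\sqrt{D^3KL}\,\big\rceil,\qquad \gamma=\frac{3D\beta^2}{N},\qquad \eta=\min\Big\{\frac1{12},\sqrt{\frac{NL}{T}}\Big\},$$
and on each round let $\rho_i=\sqrt{\gamma h_i}$ and $c_i=\min\{1,2\rho_i\}$.

Following Jin (2026), an *expert* is a multiset of at most $N$ triples $(t,i,\sigma)$ with $t\le T$, $i\le K$ and $\sigma=\pm1$. There are at most $(2KT+1)^N\le e^{2NL}$ experts. Each keeps its own copy of $w_1,\dots,w_K$ and updates it by Step 4, using the learner's $A_i$, $v$, $\hat y_t$ and $Y_t$. On a fine round $t$, before the prediction, the expert applies the *repair*
$$w_i\leftarrow w_i+\sigma\rho_iA_i^{-1}z/s_i \tag{1}$$
to its copy, once for each of its triples $(t,i,\sigma)$. It then recommends $\arg\max_{i\in S}(w_i^\top z+\rho_i)$.

The experts start with equal weights. The learner predicts $i$ with probability $q_i$, the fraction of the total weight that recommends $i$. It then multiplies the weight of every expert that recommended $i$ by $e^{\eta g_i}$, where
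$$g_i=c_i+X_i+\frac{3\eta v}{q_i+2\eta},\qquad X_i=\frac{Y_t\,\mathbb 1\{\hat y_t=i\}}{q_i+2\eta}\qquad(i\in S).$$
This is a variant of Exp4 (Auer et al. 2002), with an optimistic bias as in Beygelzimer et al. (2011) and an enlarged denominator as in Neu (2015).

**Rule 3 (many classes).** Predict $\arg\max_i(\hat p_i+2\epsilon_i)$.

With Rule 1 or Rule 3, a round takes time $O(Kd^2)$ if the inverses are updated incrementally. Rule 2 enumerates the experts.

## 4 Regret analysis

The following is our main result.

**Theorem 1** *Against any adaptive adversary, with probability at least $1-\delta$, the algorithm of Fig. 1 satisfies*
$$R_T=O\big(\Psi\sqrt T+Kd^2L^2\big),\qquad
\Psi=\begin{cases}\sqrt{dKL}&\text{with Rule 1},\\ d^{3/4}K^{1/4}L^{3/4}&\text{with Rule 2},\\ d^{3/2}L&\text{with Rule 3}.\end{cases}$$

The three values of $\Psi$ are known in advance, so the learner can attain their minimum. The norms of the $u_i$ enter only through the logarithm $L$. Restarting on epochs of length $2^k$ with confidence parameter $\delta/2^k$ makes the bound uniform over $T$, at the price of another logarithmic factor in the additive term.

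Some additive dependence on $K$ is unavoidable. Even with a constant instance and a deterministic label, finding that label costs $\Omega(\min\{K,T\})$ mistakes.

### 4.1 Lower bounds

Let $\psi(d,K)=\min\{\sqrt{dK},\,d^{3/4}K^{1/4},\,d^{3/2}\}$. The three terms are the smallest for $K\le d$, for $d\le K\le d^3$, and for $K\ge d^3$, respectively.

**Theorem 2** *Let $\alpha\in[0,1]$, $d\ge6$, $K\ge2$ and $T\ge(dK)^5$. For every learner, each of the following holds for some vectors with $\max_i\|u_i\|\le3$.*

*(a) An oblivious adversary forces $E[R_T]=\Omega\big(\sqrt{d\min\{d,K\}\,T\log T}\big)$.*

*(b) An adaptive adversary forces $E[R_T]=\Omega\big(\psi(d,K)\sqrt T\big)$.*

**Corollary 1** *Under the conditions of Theorem 2, the minimax expected regret over adaptive adversaries and vectors with $\max_i\|u_i\|\le3$ is $\Omega(\psi(d,K)\sqrt T)$ and $O(\psi(d,K)\sqrt T\log T)$. For $K\le d$ it is $\Theta(\sqrt{dKT\log T})$.*

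## 5 Proofs

Sections 5.1 and 5.2 prove Theorem 1, and Sects. 5.3 to 5.6 prove the remaining statements.

The upper bound uses the constraint $\sum_ip_{i,t}=1$ in two ways. Within a round, the number of competing classes times the variance of the feedback is bounded by a constant (Lemma 3). Across rounds, the largest probabilities of the classes sum to at most $D$, whatever the value of $K$ (Lemma 2). Rule 1 relies on the first fact, Rule 3 on the second, and Rule 2 on both.

### 5.1 Analysis of the common steps

We start from a standard form of Freedman's inequality.

**Lemma 1** *Let $(Z_t)$ be bounded and adapted to a filtration, and let $E'_t$ denote expectation given the preceding $\sigma$-field.*

*(a) If $\lambda>0$ and $\lambda Z_t\le1$, then with probability at least $1-\delta'$ all partial sums satisfy*
$$\sum Z_t\le\sum\big(E'_tZ_t+\lambda E'_tZ_t^2\big)+\lambda^{-1}\ln(1/\delta').$$

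*(b) If $Z_t\in[0,1]$, then $\sum E'_tZ_t\le2\sum Z_t+4\ln(1/\delta')$ with probability at least $1-\delta'$.*

*Proof* Since $e^x\le1+x+x^2$ for $x\le1$, the process $\exp\sum(\lambda Z_t-\lambda E'_tZ_t-\lambda^2E'_tZ_t^2)$ is a supermartingale. Ville's inequality gives (a). For (b), apply (a) to $-Z_t$ with $\lambda=1/2$. ∎

Let $m_i=\max_{t\le T}p_{i,t}$. The next inequality is elementary and not new in itself. Sums of maximal probabilities also appear under the name coverability in reinforcement learning (Xie et al. 2023).

**Lemma 2** *For every realized sequence, $\sum_im_i\le D$.*

*Proof* Let $t_i$ attain $m_i$. The $K\times K$ matrix with entries $P_{ij}=\theta_j^\top z_{t_i}$ is row-stochastic and has rank at most $D$. It therefore has at most $D$ nonzero eigenvalues, counted with multiplicity, each of modulus at most one. Its trace is $\sum_im_i$. ∎

**Lemma 3** *Suppose that on some round $|\hat p_i-p_i|\le\epsilon_i$ for all $i$. Then $v=\max_i(\hat p_i+2\epsilon_i)$, and $v\ge p_i+\epsilon_i$ for all $i$. If also $\max_i\epsilon_i\le v/8$, then the round is fine, $b_t\in S$, and*
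$$|S|\,v\le3,\qquad v\le3m_i\ \ (i\in S),\qquad h_i\le1\ \ (i\le K).$$

*Proof* The first claims follow from $\hat p_i+2\epsilon_i\ge p_i+\epsilon_i$ and $p_{b_t}\ge1/K$.

Now let all $\epsilon_i\le v/8$, and let $j$ attain $v$. Then $p_{b_t}\ge p_j\ge v-3\epsilon_j\ge5v/8$. Hence $\hat p_{b_t}\ge v/2$, that is, $b_t\in S$. Every $i\in S$ has $p_i\ge3v/8\ge v/3$. This gives $v\le3m_i$, and summing over $S$ gives $|S|v\le3$. Finally, $h_i=\epsilon_i^2/(\beta^2v)\le v/(64\beta^2)\le1$. ∎

An update multiplies $\det A_i$ by $1+h_i$. Since $v\ge1/K$, the eigenvalues of $A_i$ never exceed $B^{-2}+KT$. Hence, for every class $i$,
$$\sum_{t:\hat y_t=i}\frac{h_{i,t}}{1+h_{i,t}}\le\sum_{t:\hat y_t=i}\ln(1+h_{i,t})\le D\ln(1+B^2KT)\le2DL. \tag{2}$$

For the analysis we introduce an *oracle* that knows the $\theta_i$. It keeps vectors $\tilde w_i$, initially zero, and updates them as an expert does. On each fine round, for each $i\in S$, it applies (1) with the sign that reduces the error for as long as $|\tilde w_i^\top z-p_i|>\rho_i$. Each repair reduces the absolute error by $\rho_i>0$, so this loop ends.

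**Lemma 4** *Under any of the three rules, with probability at least $1-\delta/2$, the following hold for every class $i$.*

*(a) $|\hat p_{i,t}-p_{i,t}|\le\epsilon_{i,t}$ for all $t\le T$.*

*(b) $\sum_{t:\hat y_t=i}(\hat p_{i,t}-p_{i,t})^2/(v_t+s_{i,t})\le2\beta^2$.*

*(c) The oracle repairs class $i$ at most $3m_i\beta^2/\gamma$ times.*

*Proof* For $w\in\{w_i,\tilde w_i\}$ define the potential $\Phi=(w-\theta_i)^\top A_i(w-\theta_i)$. Call round $t$ *safe* if all $2K$ potentials are at most $\beta^2$ at the start of rounds $1,\dots,t$. Fix $i$ and $w$, write $s=s_i$ and $h=h_i$, and let $e=w^\top z-p_i$ be the current error.

An oracle repair changes $\Phi$ by
$$(\rho_i^2-2\rho_i|e|)/s\le-\rho_i^2/s=-\gamma/v.$$
On a safe round, Cauchy–Schwarz therefore gives $|e|\le\epsilon_i$, both before and after the repairs. Lemma 3 then gives $p_i\le v$ and $\epsilon_i\le v$.

Suppose $\hat y_t=i$, and put $\xi=Y_t-p_i$. Step 4 adds $\xi z/v$ to $A_i(w-\theta_i)$. By the Sherman–Morrison formula, it changes $\Phi$ by
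$$Z-\frac{e^2}{v+s},\qquad\text{where } Z=\frac{h\xi^2+2\xi e}{v+s}.$$
On a safe round $h\xi^2/(v+s)\le s/v^2\le1$ and $|Z|\le3$. Let $E'$ denote expectation given the past, $x_t$ and $\hat y_t$. Since $E'\xi=0$ and $E'\xi^2\le v$,
$$E'Z\le\frac h{1+h},\qquad E'Z^2\le\frac{2h}{1+h}+\frac{8e^2}{v+s}.$$

Apply Lemma 1(a) to $Z\cdot\mathbb 1\{t\text{ safe},\ \hat y_t=i\}$ with $\lambda=1/16$ and $\delta'=\delta/(4K)$, and take a union bound over the $2K$ potentials. Initially $\Phi\le1$. By (2), with probability at least $1-\delta/2$, at the end of every safe round each potential satisfies
$$\Phi+\sum_{\text{repairs of }w}\frac\gamma v+\frac12\sum_{\text{updates of }w}\frac{e^2}{v+s}\ \le\ 1+\frac94DL+16\ln\frac{4K}\delta\ \le\ \beta^2. \tag{3}$$
The last step uses $D,L\ge2$ and $\ln(4K/\delta)\le2L$.

The first round is safe, and (3) shows by induction that all rounds are. This proves (a) and (b). By Lemma 3, each repair of class $i$ contributes at least $\gamma/(3m_i)$ to (3), which proves (c). ∎

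### 5.2 Proof of Theorem 1

We work on the event of Lemma 4. The martingale inequalities below are applied to sums over the rounds that are both safe and fine. Membership in this set is determined before the prediction is drawn, and on our event the set contains all fine rounds.

**Coarse rounds.** By Lemma 3, the predicted class $i$ has $v<8\epsilon_i$, which is equivalent to $v<64\beta^2h_i$. The regret of the round is at most
$$\min\{1,v\}\le64\beta^2\min\{1,h_i\}\le128\beta^2\frac{h_i}{1+h_i}.$$
By (2), coarse rounds contribute at most $256\beta^2KDL=O(Kd^2L^2)$.

For the rest of the proof, sums over $t$ run over fine rounds. There $h_i\le1$, so (2) gives
$$\sum_{t:\hat y_t=i}h_{i,t}\le4DL. \tag{4}$$

**Rule 1.** Write $n=|S|$, $\mu'=\mu/v$, $e_i=\hat p_i-p_i$, $f_i=\hat p_a-\hat p_i$ and $b=b_t$. The regret of the round equals
$$\sum_iq_if_i+\sum_iq_ie_i-e_b-f_b.$$
The first sum is at most $(n-1)/\mu'$. The second is at most $\frac{\mu'}2\sum_iq_ie_i^2+\frac1{2\mu'}$. Since $b\in S$ and $q_a\ge1/n$, we have $1/q_b\le n+\mu'f_b$, and so
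$$-e_b\le\frac{\mu'}2q_be_b^2+\frac1{2\mu'q_b}\le\frac{\mu'}2q_be_b^2+\frac n{2\mu'}+\frac{f_b}2.$$
Using $nv\le3$, the regret of the round is at most
$$\frac{2n}{\mu'}+\mu'\sum_iq_ie_i^2\le\frac6\mu+\mu\,E_t\big[e_{\hat y_t}^2/v\big].$$

Here $e_{\hat y_t}^2/v\le v/64\le1$. By Lemma 4(b) and $s_i\le v$, these variables sum to at most $4K\beta^2$. By Lemma 1(b) with $\delta'=\delta/2$, fine rounds contribute at most
$$6T/\mu+\mu\big(8K\beta^2+4\ln(2/\delta)\big)=O\big(\sqrt{dKLT}\big).$$

**Rule 2.** By Lemmas 2 and 4(c), the oracle makes at most $3D\beta^2/\gamma=N$ repairs in all. Its recommendations $a_t=\arg\max_{i\in S}(\tilde w_i^\top z+\rho_i)$ therefore coincide with those of some expert. After its repairs, the oracle is accurate to within $\rho_i$ on every $i\in S$. Since $b_t\in S$,
$$p_{b_t}\le p_{a_t}+c_{a_t}. \tag{5}$$

We first bound the oracle's estimated gain from below. For $i\in S$,
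$$E_tX_i=p_i-\frac{2\eta p_i}{q_i+2\eta},\qquad E_tX_i^2\le\frac{p_i}{q_i+2\eta}. \tag{6}$$
The index $a_t$ is determined before $\hat y_t$ is drawn. We may thus apply Lemma 1(a) to $-X_{a_t}$ with $\lambda=\eta$. Together with $p_i\le v$ and (5), this shows that with probability at least $1-\delta/6$,
$$\sum_tp_{b_t}\le\sum_tg_{a_t}+\eta^{-1}\ln(6/\delta). \tag{7}$$

Next we bound the estimated gain of every expert from above. Round $t$ multiplies the total weight by $W_t=\sum_{i\in S}q_ie^{\eta g_i}$. No expert's weight exceeds the total, so on every realization in our event
$$\eta\sum_tg_{a_t}\le2NL+\sum_t\ln W_t. \tag{8}$$
Since $v\le3$ and $\eta\le1/12$, we have $0\le g_i\le X_i+5.5$ and $\eta g_i\le1$. From (6), $|S|v\le3$ and $\sum_ip_i=1$ we get
$$\sum_iq_iE_tg_i\le\sum_iq_i(p_i+c_i)+9\eta,\qquad \sum_iq_iE_tg_i^2\le2+2(5.5)^2\le63.$$
Consequently $\ln E_tW_t\le\eta E_t[p_{\hat y_t}+c_{\hat y_t}]+72\eta^2$. The product of the ratios $W_t/E_tW_t$ has mean one. By Markov's inequality, with probability at least $1-\delta/6$,
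$$\sum_t\ln W_t\le\eta\sum_tE_t[p_{\hat y_t}+c_{\hat y_t}]+72\eta^2T+\ln(6/\delta). \tag{9}$$

Combining (7)–(9) with $\ln(6/\delta)\le2L$, the regret on fine rounds is at most
$$\sum_tE_t[c_{\hat y_t}]+72\eta T+6NL/\eta.$$
The last two terms are $O(\sqrt{NLT}+NL)$. By Cauchy–Schwarz, (4) and $D^3KL\le N^2$,
$$\sum_tc_{\hat y_t}\le2\sqrt{4\gamma TKDL}=O\big(\sqrt{NLT}\big).$$
Lemma 1(b) with $\delta'=\delta/6$ transfers this bound to $\sum_tE_t[c_{\hat y_t}]$, up to an additive $O(L)$. Finally, $\sqrt{NL}=O(d^{3/4}K^{1/4}L^{3/4})$ and $NL=O(Kd^2L^2)$.

**Rule 3.** The predicted class $i$ has $\hat p_i=v-2\epsilon_i\ge3v/4$, so $i\in S$. The regret of the round is at most
$$v-p_i\le3\epsilon_i=3\beta\sqrt{vh_i}\le3\beta\sqrt{3m_ih_i}.$$
By Cauchy–Schwarz, (4) and Lemma 2, fine rounds contribute at most
$$3\beta\Big(3T\sum_im_i\cdot4DL\Big)^{1/2}=O\big(d^{3/2}L\sqrt T\big).$$

For each rule, the failure probabilities add up to at most $\delta$. ∎

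### 5.3 A family of hard problems

Both lower bounds use the same template. Take positive integers $G,n,m$ with $2Gn\le K$ and $G+m\le d-2$. Form $G$ groups, each consisting of $n$ pairs of classes. Pair $j$ has classes $j+$ and $j-$, lies in group $g(j)$, and carries a vector $\omega_j\in[-1,1]^m$.

An instance is specified by an *active* group $g$ and a vector $\phi\in\mathbb R^m$ with $\|\phi\|_1\le\tau:=1/(4K\sqrt d)$. The class probabilities are
$$p_{j\pm}=\frac1{4Gn}+\frac{\mathbb 1\{g(j)=g\}}{4n}\pm\omega_j^\top\phi, \tag{10}$$
and leftover classes have probability zero. These numbers sum to one, and they are nonnegative because $\tau\le1/(8Gn)$. Writing $\mathbf e_g$ for a standard basis vector, they are realized in the model of Sect. 2 by
$$x=\tfrac12\Big(1,\ \mathbf e_g,\ 2\sqrt d\,\phi,\ \sqrt{2-4d\|\phi\|^2},\ 0,\dots,0\Big),$$
$$u_{j\pm}=2\Big(\frac{1+\alpha}{4Gn}-\alpha,\ \frac{1+\alpha}{4n}\mathbf e_{g(j)},\ \pm\frac{1+\alpha}{2\sqrt d}\,\omega_j,\ 0,\dots,0\Big),$$
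with $u_i=(-2\alpha,0,\dots,0)$ for leftover classes. Here $\|x\|=1$ and $\|u_i\|\le3$.

Classes outside the active group can have less noisy feedback, but predicting them costs more. To account for this, give a prediction the *price* $c=1$ if it lies in the active group, and $c=G$ otherwise. We use two facts.

* **(F1)** A prediction outside the active group has regret at least $1/(4n)-\tau\ge1/(8n)\ge G\tau$.
* **(F2)** A paired class of price $c$ has probability in $[1/(8nc),\,5/8]$. For $p,p'$ in this interval, the Bernoulli divergence satisfies
$$\mathrm{kl}(p,p')\le\frac{(p-p')^2}{p'(1-p')}\le24nc\,(p-p')^2.$$

Predicting a leftover class gives no information.

Each construction consists of $M$ phases. A phase repeats one instance for at most $H$ rounds, where
$$H=\lfloor T/M\rfloor,\qquad\kappa=10^{-5},\qquad\Delta=\sqrt{\kappa/H}.$$
Any remaining rounds use $\phi=0$. We show that the expected regret is $\Omega(MH\Delta)=\Omega(\sqrt{MT})$ when the $\omega_j$ are drawn at random. It then holds for some fixed $\omega_j$. Neither construction depends on the learner's algorithm, so we may condition on its random seed and treat it as deterministic.

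### 5.4 Proof of Theorem 2(a)

We reveal the parameters digit by digit, in the manner of Li et al. (2019). Take
$$n=1,\qquad m=\lfloor d/3\rfloor,\qquad G=\min\{\lfloor K/2\rfloor,m\},\qquad J=\lfloor\tfrac18\log_4T\rfloor\ge1,$$
and identify each group with its only pair. There is one phase of exactly $H$ rounds for each index $a=(l,g,k)$ with $l\le J$, $g\le G$ and $k\le m-1$. The phases are ordered by nondecreasing $l$. Thus $M=\Theta(d\min\{d,K\}\log T)$.

Draw independent uniform signs $\sigma_a$. Set $\omega_{g,k}=\sum_{l\le J}4^{-l}\sigma_{l,g,k}$ for $k<m$, and $\omega_{g,m}=1$. Phase $(l,g,k)$ activates group $g$ and uses
$$\phi=4^l\Delta\Big(\mathbf e_k-\mathbf e_m\sum_{l'<l}4^{-l'}\sigma_{l',g,k}\Big).$$
This is admissible. Indeed $M\le T^{1/8}dK/6$, so $H\ge T^{7/8}/(dK)$ and
$$\|\phi\|_1\le\tfrac43\,4^J\Delta\le\tfrac43\sqrt{\kappa dK}\;T^{-5/16}\le\tau.$$
In phase $a$ we have $|\omega_g^\top\phi-\Delta\sigma_a|\le\Delta/3$. Hence every prediction other than the class of pair $g$ with sign $\sigma_a$ has regret at least $\Delta$.

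If the expected number of predictions outside the active group is at least $MH/G$, then (F1) gives regret at least $MH\tau\ge MH\Delta$. We may therefore assume that the expected total price of all phases is at most $2MH$.

Let $\sigma^a$ be $\sigma$ with the sign $\sigma_a$ flipped. Let $P_\sigma^a$ be the law of the learner's observations up to the end of phase $a$. The instances up to that time are the same under $\sigma$ and $\sigma^a$. Expand $\mathrm{KL}(P^a_\sigma\|P^a_{\sigma^a})$ by the chain rule. A prediction in pair $g$ during phase $(l',g',k)$ contributes only for the indices $a=(l,g,k)$ with $l\ge l'$. By (F2), it contributes at most $24c\,(2\cdot4^{l'-l}\Delta)^2$. Summing over $l$ gives at most $103c\Delta^2$, so
$$\frac1M\sum_aE_\sigma\,\mathrm{KL}(P^a_\sigma\|P^a_{\sigma^a})\le206\kappa.$$

By Pinsker's and Jensen's inequalities, the corresponding average total variation distance is below $1/2$. The best class in phase $a$ differs under $\sigma$ and $\sigma^a$. The learner thus misses it on at least a quarter of the $MH$ rounds in expectation, and $E[R_T]\ge MH\Delta/4$. ∎

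### 5.5 Proof of Theorem 2(b)

Let $r_0$ be a large even constant. If $\min\{d/3,\sqrt{K/d}\}<r_0$, then $\psi(d,K)\le\min\{\sqrt{dK},d\sqrt{3r_0}\}$ and part (a) suffices. Otherwise let $r\ge r_0$ be the largest even integer not exceeding $\min\{d/3,\sqrt{K/d}\}$, and take
$$n=r^2,\qquad G=\lfloor d/3\rfloor,\qquad J=\lfloor d/(3r)\rfloor,\qquad m=Jr,\qquad M=JGn/2.$$
These values meet the conditions of Sect. 5.3, and $d^2r/72\le M\le dK$. Hence $\sqrt M=\Omega(\psi(d,K))$. Also $H\ge(dK)^4\ge G$ and $\Delta\le\tau$.

As in Jin (2026), the adversary favors one hidden alternative by an instance whose law does not reveal which one it is. His construction uses Gaussian posteriors. With binary feedback we use a transportation coupling instead.

Let $\pi$ be the standard Gaussian law on $\mathbb R^r$ conditioned on $[-1,1]^r$. Its coordinates are independent and symmetric, with second moment larger than $0.29$. We need two known facts about any law $\pi'$ with density proportional to $e^{-\|\omega\|^2/2}f(\omega)$, where $f$ is log-concave.

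* The covariance matrix of $\pi'$ is at most $I$ (Brascamp and Lieb 1976).
* For every law $\nu$, an optimal quadratic coupling of $\omega\sim\nu$ and $\zeta\sim\pi'$ satisfies $E\|\omega-\zeta\|^2\le2\,\mathrm{KL}(\nu\|\pi')$ (Talagrand 1996; Otto and Villani 2000).

The coupling can be chosen measurably in $\nu$ (Villani 2009, Corollary 5.22).

**The adversary.** Split the $m$ coordinates into $J$ blocks of size $r$, and draw every block of every $\omega_j$ independently from $\pi$. The blocks are used one after another, and $\phi$ is supported on the current block. Earlier play is therefore independent of that block. From now on, $\omega_j$ denotes the current block of pair $j$.

A block is used for $n/2$ phases per group, in a fixed order. When it begins, all pairs are *fresh*. For a fresh pair $j$, let $\nu_j$ be $\pi$ reweighted by the likelihood of the feedback on that pair during the block. The adversary can compute $\nu_j$ from the history. A phase with active group $g$ runs as follows.

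1. Select a fresh pair $I$ of group $g$ uniformly at random. It ceases to be fresh.
2. Take an optimal coupling of $\nu_I$ and $\pi$. Draw $\zeta$ from its conditional law given that the first component equals the true $\omega_I$.
3. Present $\phi=\Delta\zeta/r$ until the total price of the predictions in the phase is at least $H$.

A phase has at most $H$ rounds and total price at most $2H$.

Let $\mathcal H$ record the instances, predictions, feedback bits and selected indices so far. Given $\mathcal H$, the $\omega_j$ are independent, and a fresh pair $j$ has law $\nu_j$. This follows by induction, since each new entry of $\mathcal H$ depends on at most one $\omega_j$: a feedback bit on that of the predicted pair, and $\zeta$ on $\omega_I$. It follows that, given the history before a phase, $\zeta$ has law $\pi$ and is independent of $\big(I,(\omega_j)_{j\ne I}\big)$.

**The selected pair has an advantage.** Let $V_j=\mathrm{KL}(\nu_j\|\pi)$, frozen when $j$ is selected. It starts at zero. When a class of a fresh pair $j$ is predicted, the conditional expected increase of $V_j$ is the mutual information between $\omega_j$ and the feedback. This equals $E_{\nu_j}\mathrm{kl}(p,\bar p)$, where $p$ is the probability (10) and $\bar p=E_{\nu_j}p$.

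Each likelihood factor is a positive affine function of $\omega_j$, hence log-concave. By (F2) and the covariance bound, the expected increase is at most
$$24nc\,\|\phi\|^2\le24nc\,\Delta^2/r=24rc\,\Delta^2.$$
Each pair is selected at most once per block, all $V_j$ are nonnegative, and the total price is at most $2MH$. The average of $E[V_I]$ over the $M$ phases is therefore at most $48\kappa r$. By the coupling bound and Markov's inequality, on average over phases,
$$P\big(\|\zeta-\omega_I\|^2>r/64\big)\le6144\kappa<0.07.$$

Hoeffding's inequality gives $P(\|\zeta\|^2<r/4)\le e^{-r/512}$. For each $j\ne I$ it also gives $P(|\zeta^\top\omega_j|>r/16)\le2e^{-r/512}$. Outside these events, taken over the active group, we have $\zeta^\top\omega_I\ge\|\zeta\|^2-\sqrt r\,\|\zeta-\omega_I\|\ge r/8$. Thus
$$\omega_I^\top\phi\ge\Delta/8,\qquad|\omega_j^\top\phi|\le\Delta/16\quad\text{for all }j\ne I\text{ in the active group}. \tag{11}$$

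**The selected pair is rarely predicted.** Condition on the history before a phase. The law of $(I,\zeta,\omega)$ can be generated as follows. Draw $I$, $\zeta\sim\pi$, and a posterior sample $\omega'$ of all pairs, independently. Then obtain $\omega$ from $\omega'$ by redrawing component $I$ from its conditional law given $\zeta$ under the coupling.

Let $P$ and $Q$ be the joint laws of these variables and the phase when the feedback is generated from $\omega$ and from $\omega'$, respectively. Let $N_I$ count the predictions in pair $I$ during the phase. Under $Q$ the play is independent of $I$, which is uniform on more than $n/2$ pairs. Hence $E_QN_I\le2H/n$.

The two feedback laws differ only on pair $I$, where the means differ by at most $2\Delta$. By (F2),
$$\mathrm{KL}(Q\|P)\le96n\Delta^2E_QN_I\le192\kappa.$$
Markov's and Pinsker's inequalities now give
$$P(N_I>H/2)\le4/n+\sqrt{96\kappa}\le4/r^2+0.04.$$

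**Conclusion.** On average over phases, the probability that (11) fails or $N_I>H/2$ is at most
$$0.11+(2r^2+1)e^{-r/512}+4/r^2,$$
which is below $1/2$ when $r_0$ is large enough. In any other phase, predictions of total price at least $H/2$ fall outside pair $I$. By (11) and (F1), each has regret at least $\Delta/16$ per unit of price. Therefore $E[R_T]\ge MH\Delta/64=\Omega(\psi(d,K)\sqrt T)$. ∎

### 5.6 Proof of Corollary 1

Apply Theorem 1 with $B=5$ and $\delta=1/T$. The failure event adds at most one to the expected regret. Since $T\ge(dK)^5$, we have $L=O(\log T)$ and $Kd^2L^2=O(T^{2/5}\log^2T)=O(\sqrt T)$. This gives both upper bounds, and Theorem 2 gives the lower bounds. ∎

## 6 Conclusions and open problems

We determined the long-horizon minimax regret of the linear multiclass bandit model, up to constants for $K\le d$ and up to a factor $\log T$ for all $K$. The coefficient of $\sqrt T$ grows like $K^{1/2}$, then like $K^{1/4}$, and is constant in $K$ beyond $d^3$.

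Several questions remain. We have not given an efficient version of Rule 2, nor the exact logarithmic factors for $K>d$. We do not claim that the additive term is optimal, and on short horizons it can exceed earlier bounds. Our analysis is finite-dimensional, whereas that of Confidit also covers kernels.

Finally, the adversary of Theorem 2(b) uses the learner's past predictions. For a deterministic learner it can recover them from past instances and labels. We leave open whether a randomized learner can do better when $K>d$ and its predictions are hidden from the adversary.
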